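# REDUCTION OF TRIFUNCTION EQUILIBRIUM PROBLEMS TO OPERATOR INCLUSIONS, MAXIMAL MONOTONICITY AND REFLEXIVITY OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed equilibrium problem given by a trifunction requires an inequality to hold for all values of a parameter. We ask whether such a problem is an ordinary maximal monotone inclusion. Under weakly relaxed $\alpha$-monotonicity, $0$-diagonal convexity and the usual semicontinuity assumptions, a single value of the parameter determines the problem and its operator. For monotone problems, the operator is maximal monotone whenever the constraint set has a weakly compact section satisfying an Attouch–Brezis condition. On the other hand, every nonreflexive Banach space carries a monotone problem with uniformly continuous data whose operator has empty graph. Maximality for all monotone problems therefore characterizes reflexivity. For uniformly continuous, antisymmetric, biaffine data on bounded sets, it characterizes quasi-reflexivity instead. As applications, we treat variational-like inequalities and positivity constraints in Lebesgue and Sobolev spaces, and we show that Rockafellar's maximality theorem for saddle functions fails for every pair of nonreflexive spaces.

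*2020 Mathematics Subject Classification.* Primary: 47H05, 49J40; Secondary: 46B10, 49J35, 90C33.

*Key words and phrases.* Mixed equilibrium problem, diagonal convexity, maximal monotone operator, KKM technique, reflexivity, saddle function.

## 1. Introduction.

Let $K$ be a nonempty closed convex subset of a real Banach space $E$. The equilibrium problem for a bifunction $F:K\times K\to\mathbb R$ is the following:

(EP) Find $w\in K$ such that $F(w,v)\ge0$ for all $v\in K$.

Since the work of Blum–Oettli [3], it has served as a common form for minimization, saddle point problems and variational inequalities. Chadli–Pany–Mohapatra [5] established existence results and an auxiliary principle method for the more general problem of finding $w\in K$ such that
$$\Phi(y,w,v):=\phi(y,w,v)+b(w,v)-b(w,w)\ge0\quad\text{for all }y,v\in K.\tag{1}$$
Two features separate their setting from the classical one. The inequality involves a parameter $y$, and convexity of $\phi$ in $v$ is replaced by $0$-diagonal convexity.

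We ask whether the monotone problems of this class are anything more than maximal monotone inclusions. If an inclusion $g\in A(w)$ is to describe (1) with every right-hand side $g\in E^*$, the only candidate is
$$A(w)=\{g\in E^*:\ \Phi(y,w,v)\ge\langle g,v-w\rangle\ \text{ for all }y,v\in K\},\tag{2}$$
with $A(w)=\emptyset$ outside $K$.

For monotone bifunctions that are upper hemicontinuous in $w$, and convex and lower semicontinuous in $v$, maximality of $A$ in reflexive spaces is due to Aoyama–Kimura–Takahashi [1] and Hadjisavvas–Khatibzadeh [11]; see also Iusem [12]. Boţ–Grad [4] extended it to nonreflexive spaces under a generalized interiority condition on $K$; see also Iusem–Svaiter [13]. For saddle functions on a product of two Banach spaces, Rockafellar [16] proved maximality when one factor is reflexive, and Gossez [10] studied the nonreflexive case. To our knowledge, it has not been determined whether such restrictions can be removed altogether.

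Under the assumptions of Definition 2.1, we first show that $y$ can be frozen at any value. For monotone problems, the answer then depends on the data as follows.

| Data | Spaces in which $A$ is always maximal monotone |
|---|---|
| Lipschitz in $v$ | all Banach spaces |
| uniformly continuous, antisymmetric and biaffine, with $K$ bounded | exactly the quasi-reflexive spaces |
| general | exactly the reflexive spaces |

In the last two rows, outside the stated spaces, $A$ can have empty graph. This means that no linear perturbation of the problem has a solution. We also give a sufficient condition on $K$ that contains both reflexivity and interiority, and requires no convexity in $v$.

Our counterexamples start from Wald's game [19], in which the larger integer wins, and from the triangular sequences of James [14]. The matrix of that game is also the operator used by Gossez [9]. A single such game can be made solvable by a linear perturbation. We superpose copies of it at infinitely many scales, so that no perturbation succeeds.

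Section 2 contains the definitions. Section 3 proves the reduction and maximality results, and Section 4 proves the characterizations. Applications are given in Section 5 and concluding remarks in Section 6.

## 2. Preliminaries.

Throughout, $K$ is nonempty, closed and convex, and $\operatorname{cone}P=\bigcup_{\lambda>0}\lambda P$. A pair $(x_0,g_0)\in E\times E^*$ is *monotonically related* to $A$ if $\langle g-g_0,w-x_0\rangle\ge0$ whenever $g\in A(w)$. A monotone operator is *maximal* if its graph contains every such pair. The space $E$ is *quasi-reflexive* if $\dim E^{**}/E<\infty$.

**Definition 2.1.** A trifunction $\Phi:K\times K\times K\to\mathbb R$ is *admissible* if the following conditions hold for all $y,w,v\in K$.

- **(H1)** (Weakly relaxed $\alpha$-monotonicity) $\Phi(y,w,v)+\Phi(y,v,w)\le\alpha(v-w)$, where $\alpha:E\to\mathbb R$ is weakly upper semicontinuous and $\alpha(tz)/t\to0$ as $t\to0^+$ for each $z$.
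- **(H2)** ($0$-diagonal convexity) $\sum_i\lambda_i\Phi(y_i,w,v_i)\ge0$ whenever $y_i,v_i\in K$ and $w=\sum_i\lambda_iv_i$ is a finite convex combination.
- **(H3)** (Upper hemicontinuity) $\limsup_{t\to0^+}\Phi(y,w+t(v-w),v)\le\Phi(y,w,v)$.
- **(H4)** $\Phi(y,w,\cdot)$ is weakly lower semicontinuous.

It is *monotone* if (H1) holds with $\alpha=0$.

**Remark 1.** Conditions (H1) and (H2) give $\Phi(y,w,w)=0$. The assumptions on $\phi$ in [5, Theorem 3.2], taken in the weak topology, make $\phi$ admissible. The trifunction $\Phi$ in (1) is then also admissible if $b$ is lower semicontinuous, upper semicontinuous in its first argument, convex in its second, and skew-symmetric. The last condition means that $b(w,v)+b(v,w)\le b(w,w)+b(v,v)$.

**Definition 2.2.** A *game* on $K$ is a uniformly continuous function $F:K\times K\to\mathbb R$ that is convex in its second argument and satisfies $F(w,v)=-F(v,w)$. It is *affine* if it is affine in each argument.

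Every game defines a monotone admissible trifunction $\Phi(y,w,v)=F(w,v)$, and hence an operator (2).

**Definition 2.3.** The set $K$ has *property (Q)* if there is a closed convex set $W\subset E$ such that

(i) $\operatorname{cone}(K-W)$ is a closed linear subspace;

(ii) $K\cap W$ is weakly compact.

**Remark 2.** Condition (i) is the qualification condition of Attouch–Brezis [2], and it implies $K\cap W\neq\emptyset$. Property (Q) holds if bounded subsets of $K$ are relatively weakly compact: take for $W$ a ball centred in $K$. It also holds under the interiority condition that $\operatorname{cone}(K-a)$ is a closed subspace for some $a$: take $W=\{a\}$.

Property (Q) passes to finite products. Thus the product of the unit ball of $L^1(0,1)$ and the order interval $\{0\le u\le1\}$ has (Q), although it belongs to neither class.

We use three classical results. For other standard facts of convex analysis, see [20].

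**Lemma 2.4** ([8]). *Let $C$ be a nonempty weakly compact convex set, and let $H(v)\subset C$, $v\in C$, be weakly closed. If $\operatorname{co}\{v_1,\dots,v_n\}\subset\bigcup_iH(v_i)$ for every finite family in $C$, then $\bigcap_{v\in C}H(v)\ne\emptyset$.*

**Lemma 2.5** (Robinson–Ursescu; see [20, Section 1.3]). *If $P_1,P_2\subset E$ are closed and convex and $Y=\operatorname{cone}(P_1-P_2)$ is a closed subspace, then $P_1-P_2$ is a neighbourhood of $0$ in $Y$.*

**Lemma 2.6** ([7]). *Let $X$ be convex and $Z$ compact and convex, both nonempty. If $h:X\times Z\to\mathbb R$ is convex in $x$, and concave and upper semicontinuous in $z$, then $\inf_x\max_zh=\max_z\inf_xh$.*

## 3. Reduction and maximality results.

We first show that $\Phi(y,w,\cdot)$ behaves at $w$ like a convex function whose directional derivative does not depend on $y$.

**Lemma 3.1.** *Let $\Phi$ be admissible, $w\in K$ and $h\in\operatorname{cone}(K-w)$. There is $D(w;h)\in[-\infty,\infty)$ such that, for every $y\in K$,*
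$$D(w;h)=\lim_{t\to0^+}\frac{\Phi(y,w,w+th)}t=\lim_{t\to0^+}\frac{-\Phi(y,w+th,w)}t=\inf_{t>0,\ w+th\in K}\frac{\Phi(y,w,w+th)}t.\tag{3}$$
*Moreover, $D(w;\cdot)$ is positively homogeneous and subadditive, and $D(w;0)=0$.*

*Proof.* Put $w_t=w+th$, and denote the infimum in (3) by $I(y)$. Let $0<s<t$ with $w_t\in K$, and let $y,y'\in K$. Since $w_s=\frac st w_t+(1-\frac st)w$, conditions (H1) and (H2) give
$$\frac{\Phi(y,w,w_s)-\alpha(sh)}s\le\frac{-\Phi(y,w_s,w)}s\le\frac{\Phi(y',w_s,w_t)}{t-s}.$$
By (H3), the upper limit of the last term as $s\to0^+$ is at most $\Phi(y',w,w_t)/t$. Hence both quotients under the limit signs in (3) have lower limit at least $I(y)$ and upper limit at most $I(y')$. Taking $y'=y$ proves (3). Exchanging $y$ and $y'$ proves that $I$ is constant.

Only subadditivity remains to be checked. Let $h=(h_1+h_2)/2$, and take $t>0$ such that $v_i=w+th_i\in K$ for $i=1,2$. For $0<s<t$, the point $w_s$ is a convex combination of $v_1,v_2,w$. Therefore
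$$-\frac{t-s}{s}\Phi(y,w_s,w)\le\frac12\sum_{i=1}^2\Phi(y,w_s,v_i)\le\frac12\sum_{i=1}^2\big[\alpha(v_i-w_s)-\Phi(y,v_i,w_s)\big].$$
Letting $s\to0^+$ and using the semicontinuity assumptions, we obtain
$$tD(w;h)\le\frac12\sum_{i=1}^2\big[\alpha(th_i)-\Phi(y,w+th_i,w)\big].$$
Dividing by $t$ and letting $t\to0^+$ gives $2D(w;h)\le D(w;h_1)+D(w;h_2)$. □

**Theorem 3.2.** *Let $\Phi$ be admissible, let $c:K\to\mathbb R$ be convex, and let $w\in K$. If*
$$\Phi(y,w,v)+c(v)-c(w)\ge0\quad\text{for all }v\in K\tag{4}$$
*holds for one $y\in K$, then it holds for every $y\in K$. Moreover,*
$$A(w)=\{g\in E^*:\ D(w;v-w)\ge\langle g,v-w\rangle\ \text{ for all }v\in K\}.$$

*Proof.* Apply (4) at $w+t(v-w)$, use the convexity of $c$, divide by $t$ and let $t\to0^+$. This gives $D(w;v-w)+c(v)-c(w)\ge0$ for all $v$. Conversely, this inequality implies (4) for every $y$, because $\Phi(y,w,v)\ge D(w;v-w)$. The choice $c=-g$ gives the last assertion. □

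**Remark 3.** Apply the theorem to $\phi$, with $c$ equal to $b(w,\cdot)$ plus a linear function. It shows that $y$ can be frozen in (1) and in the auxiliary problems of [5], even when $b$ is not skew-symmetric. The proofs of (3) and Theorem 3.2 use no topology on $E$. They therefore also apply in the topological vector space setting of [5, Theorem 3.2].

The next lemma is a multiplier rule. Its proof follows the usual perturbation argument [2, 20]. An additional step is needed because $\Phi(y,w,\cdot)$ need not be convex, while $D(w;\cdot)$ need not be lower semicontinuous.

**Lemma 3.3.** *Let $\Phi$ be admissible. Suppose that*

(i) *$W$ is bounded, closed and convex, and $Y=\operatorname{cone}(K-W)$ is a closed subspace;*

(ii) *$c:E\to\mathbb R$ is convex and bounded on bounded sets;*

(iii) *$w\in K\cap W$ and $D(w;v-w)+c(v)-c(w)\ge0$ for all $v\in K\cap W$.*

*Then there is $g\in A(w)$ such that $\langle g,u-w\rangle+c(u)-c(w)\ge0$ for all $u\in W$.*

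*Proof.* Define $\vartheta:Y\to[-\infty,\infty]$ by
$$\vartheta(z)=\inf\{D(w;v-w)+c(u)-c(w):\ v\in K,\ u\in W,\ v-u=z\}.$$
This function is convex by Lemma 3.1, and $\vartheta(0)=0$ by (iii). By Lemma 2.5, its domain $K-W$ contains $\{z\in Y:\|z\|<\rho\}$ for some $\rho>0$.

Fix $y$. The sublevel sets of $\Phi(y,w,\cdot)$ are closed and cover $K$. By Baire's theorem, there are $v_0\in K$ with $\|v_0-w\|<\rho$ and $r>0$ such that $\Phi(y,w,\cdot)$ is bounded above on
$$K_0=\{v\in K:\|v-v_0\|\le r\}.$$
Since $v_0-w$ is interior to $K-W$ in $Y$,
$$\operatorname{cone}\big((K_0-v_0)-(W-w)\big)=\operatorname{cone}\big((K-v_0)-(W-w)\big)=Y.$$
By Lemma 2.5, $K_0-W$ has nonempty interior in $Y$. The function $\vartheta$ is bounded above on this set, because $D(w;v-w)\le\Phi(y,w,v)$.

Thus $\vartheta$ is finite at the interior point $0$ of its domain and is bounded above on an open set. It is therefore proper and continuous at $0$. Take a subgradient at $0$ and extend it to $g\in E^*$. Then
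$$D(w;v-w)+c(u)-c(w)\ge\langle g,v-u\rangle\quad\text{for all }v\in K,\ u\in W.$$
The choices $u=w$ and $v=w$ give the two conclusions. □

**Lemma 3.4.** *If $K$ has (Q), then $W$ in Definition 2.3 can be chosen bounded and containing any prescribed finite subset of $E$.*

*Proof.* Take $a\in K\cap W$. Intersecting $W$ with a closed ball centred at $a$ does not change $Y=\operatorname{cone}(K-W)$, so we may assume that $W$ is bounded.

It suffices to add one point $x$. Put $e=x-a$ and $W'=W+[-1,1]e$. This set is bounded, closed and convex, and contains $W$ and $x$. Also, $\operatorname{cone}(K-W')=Y+\mathbb Re$ is a closed subspace. If $e\notin Y$, then $K\cap W'=K\cap W$.

If $e\in Y$, choose $\varepsilon>0$, $v_\pm\in K$ and $u_\pm\in W$ with $v_\pm-u_\pm=\pm\varepsilon e$. Let $v=u+te\in K$, where $u\in W$ and $|t|\le1$. There are $v'\in[v_-,v_+]$ and $u'\in[u_-,u_+]$ with $v'-u'=-\varepsilon te$. Hence
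$$\frac{\varepsilon v+v'}{1+\varepsilon}=\frac{\varepsilon u+u'}{1+\varepsilon}\in K\cap W.$$
So the closed convex set $K\cap W'$ lies in the weakly compact set $\varepsilon^{-1}\big((1+\varepsilon)(K\cap W)-[v_-,v_+]\big)$. □

**Theorem 3.5.** *Suppose that $K$ has (Q) and $\Phi$ is admissible. Then the domain of $A$ is dense in $K$. If $\Phi$ is monotone, then $A$ is maximal monotone.*

*Proof.* Fix $x_0\in E$, $g_0\in E^*$ and $y,v_0\in K$. By Lemma 3.4, choose a bounded $W$ containing $x_0$ and $v_0$, and put $C=K\cap W$. For $\lambda>0$, let
$$c(u)=\lambda\|u-x_0\|^2-\langle g_0,u\rangle.$$
As in [5], consider the weakly closed sets
$$H(v)=\{w\in C:\ \Phi(y,v,w)+c(w)-c(v)\le\alpha(v-w)\},\qquad v\in C.$$
If $w$ is a convex combination of $v_1,\dots,v_n\in C$, then (H2) and the convexity of $c$ give $\Phi(y,w,v_i)+c(v_i)-c(w)\ge0$ for some $i$. By (H1), $w\in H(v_i)$. Lemma 2.4 therefore provides $w\in\bigcap_{v\in C}H(v)$.

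Using $w\in H(w+t(v-w))$ and the second limit in (3), we obtain
$$D(w;v-w)+c(v)-c(w)\ge0\quad\text{for all }v\in C.\tag{5}$$
Lemma 3.3, with $u=x_0$, now gives $g\in A(w)$ such that
$$\langle g-g_0,w-x_0\rangle\le-\lambda\|w-x_0\|^2.\tag{6}$$

For density, take $x_0\in K$ and $g_0=0$. Since $w\in H(x_0)$,
$$\lambda\|w-x_0\|^2\le\max_{u\in C}\big[\alpha(x_0-u)-\Phi(y,x_0,u)\big]<\infty.$$
The bound does not depend on $\lambda$, so $w\to x_0$ as $\lambda\to\infty$.

If $\Phi$ is monotone, then $A$ is monotone by (2). Let $(x_0,g_0)$ be monotonically related to $A$. Then (6) forces $w=x_0$. Put $v=x_0+t(v_0-x_0)$ in (5), divide by $t$ and let $t\to0^+$. We get $D(x_0;v_0-x_0)\ge\langle g_0,v_0-x_0\rangle$. Since $v_0\in K$ was arbitrary, $g_0\in A(x_0)$. □

For Lipschitz data, no condition on $K$ is needed. Once the domain is known, the proof follows Rockafellar's argument for hemicontinuous operators [18].

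**Theorem 3.6.** *Let $\Phi$ be admissible and monotone. Suppose that for each $w\in K$ there are $y\in K$ and $L\ge0$ such that $\Phi(y,w,v)\ge-L\|v-w\|$ for all $v\in K$. Then $A$ is maximal monotone with domain $K$.*

*Proof.* Apply Lemma 3.3 with $c=L\|\cdot-w\|$ and a ball $W$ centred at $w$. It gives $A(w)\ne\emptyset$ for every $w\in K$.

Let $(x_0,g_0)$ be monotonically related to $A$. The normal cone operator $N_K$ satisfies $A(w)+N_K(w)\subset A(w)$, so $(x_0,0)$ is monotonically related to $N_K$. This operator is maximal monotone [17], and hence $x_0\in K$.

For $v\in K$ and $0<t<1$, put $w_t=x_0+t(v-x_0)$ and choose $g_t\in A(w_t)$. For every $y$,
$$\Phi(y,w_t,v)\ge(1-t)\langle g_t,v-x_0\rangle\ge(1-t)\langle g_0,v-x_0\rangle.$$
By (H3), $g_0\in A(x_0)$. □

## 4. Characterizations using escape systems.

In this section we construct problems whose operator has empty graph, and determine the spaces in which they occur.

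**Definition 4.1.** An *escape system* for $K$ is a pair of bounded sequences $(x_i)_{i\ge1}$ in $K$ and $(f_j)_{j\ge1}$ in $E^*$ such that

(i) $f_j(w)\ge0$ and $f_j(w)\to0$ for every $w\in K$;

(ii) $f_j(x_i)\ge1$ whenever $j\le i$.

The following lemma is James's construction [14].

**Lemma 4.2.** *If a closed convex set has a bounded subset that is not relatively weakly compact, then it contains a bounded closed convex set with an escape system.*

*Proof.* Let $B$ be such a subset. Its weak\* closure in $E^{**}$ contains a point $z$ with $d=\operatorname{dist}(z,E)>0$. Suppose that $x_i,f_i$ have been chosen for $i<j$, and let $V$ be the span of these $x_i$. The norm of $z$ on $V^\perp$ is $\operatorname{dist}(z,V)\ge d$. Choose $f_j\in V^\perp$ with $\|f_j\|\le2/d$ and $z(f_j)>1$. Then choose $x_j\in B$ with $f_l(x_j)>1$ for all $l\le j$.

Condition (i) holds on $\operatorname{co}\{x_i\}$. It extends to the closure because $(f_j)$ is bounded. □

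We next transfer Wald's game to convex sets. Call functions $m_j:K\to[0,1]$, $j\ge0$, a *tail* if $m_0=1$ and $m_j(w)\downarrow0$ for each $w$. Then $p_j(w)=m_j(w)-m_{j+1}(w)$ is a probability distribution on the nonnegative integers. Given tails $(m_j)$ on $K_1$ and $(m'_j)$ on $K_2$, define
$$\begin{aligned}G(w,v)&=\sum_{i,j\ge0}p_i(w)p'_j(v)\operatorname{sgn}(i-j)\\&=1-\sum_ip_i(w)\big[m'_i(v)+m'_{i+1}(v)\big]\\&=\sum_jp'_j(v)\big[m_j(w)+m_{j+1}(w)\big]-1.\end{aligned}\tag{7}$$
These three expressions give the following properties.

- **(G1)** $|G|\le1$, and $G$ is antisymmetric if the two tails coincide.
- **(G2)** If both tails are concave, then $G$ is concave in $w$ and convex in $v$. If both are affine, then $G$ is affine in each argument.
- **(G3)** $|G(w,v)-G(w,v')|\le2\sup_j|m'_j(v)-m'_j(v')|$, and similarly in $w$.
- **(G4)** If $m'_k(v_k)=1$ for all large $k$, then $G(w,v_k)\to-1$. If $m_k(w_k)=1$ for all large $k$, then $G(w_k,v)\to1$.

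A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Theorem 4.3.** *Let $K_1,K_2$ be closed convex subsets of Banach spaces $E_1,E_2$. Suppose that*

(i) *each of $K_1,K_2$ has an escape system;*

(ii) *$\omega$ is a modulus with $\omega(t)/t\to\infty$ as $t\to0^+$.*

*Then there is a bounded concave–convex function $F:K_1\times K_2\to\mathbb R$ such that*
$$|F(w,v)-F(w',v')|\le\omega(\|w-w'\|)+\omega(\|v-v'\|)\tag{8}$$
*and, at every $(w,v)\in K_1\times K_2$,*
$$\limsup_{(w',v')\to(w,v)}\frac{F(w',v)-F(w,v')}{\|w'-w\|+\|v'-v\|}=+\infty.\tag{9}$$
*If $K_1=K_2$, then $F$ can be chosen to be a game, and its operator $A$ has empty graph.*

*Proof.* Let $(x_i,f_j)$ and $(x'_i,f'_j)$ be the escape systems, and let $M\ge1$ bound the norms of all their functionals. For $n\ge1$, choose $0<\varepsilon_n\le1/n$ with $\omega(\varepsilon_n)\ge4^n\varepsilon_n$. The functions
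$$m^n_j(w)=\min\{1,\ f_1(w)/\varepsilon_n,\dots,f_j(w)/\varepsilon_n\}$$
form a concave tail on $K_1$. Define a tail on $K_2$ in the same way, and let $G_n$ be given by (7). Put
$$a_n=\frac{2^{-n}\omega(\varepsilon_n)}{2M},\qquad a=\sum_na_n<\infty,\qquad F=\sum_na_nG_n.$$

The function $F$ is bounded and concave–convex. By (G3), moving one argument by a distance $r$ changes $G_n$ by at most $2M\min\{1,r/\varepsilon_n\}$. Since $\omega(\varepsilon_n)\min\{1,r/\varepsilon_n\}\le\omega(r)$, we obtain (8).

Fix $(w,v)$ and $n$, and set
$$w_k=w+\varepsilon_n(x_k-w),\qquad v_k=v+\varepsilon_n(x'_k-v).$$
Then $\|w_k-w\|+\|v_k-v\|\le R\varepsilon_n$, with $R$ independent of $n$ and $k$. For $j\le k$, we have $f_j(w_k)\ge\varepsilon_n$ and $f'_j(v_k)\ge\varepsilon_n$. By (G4),
$$G_n(w_k,v)-G_n(w,v_k)\to2\quad\text{as }k\to\infty.$$
For every $l$, concavity and convexity give
$$G_l(w_k,v)-G_l(w,v_k)\ge\varepsilon_n\big[G_l(x_k,v)-G_l(w,x'_k)\big]\ge-2\varepsilon_n.$$
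Hence $F(w_k,v)-F(w,v_k)\ge a_n-2a\varepsilon_n$ for large $k$. Since $\varepsilon_n\to0$ and $a_n/\varepsilon_n\to\infty$, this proves (9).

If $K_1=K_2$, use the same escape system twice. Then $F$ is a game. Any $g\in A(w)$ would give
$$F(w',w)-F(w,v')=-F(w,w')-F(w,v')\le\|g\|\big(\|w'-w\|+\|v'-w\|\big),$$
which contradicts (9) at $(w,w)$. □

**Theorem 4.4.** *For a nonempty closed convex set $C\subset E$, the following assertions are equivalent.*

(a) *Every bounded subset of $C$ is relatively weakly compact.*

(b) *For every nonempty closed convex $K\subset C$ and every monotone admissible trifunction on $K$, the operator $A$ is maximal monotone.*

(c) *For every nonempty bounded closed convex $K\subset C$ and every game on $K$, the graph of $A$ is nonempty.*

*In particular, for $C=E$, each of (b) and (c) holds if and only if $E$ is reflexive.*

*Proof.* Remark 2 and Theorem 3.5 show that (a) implies (b). A maximal monotone operator has nonempty graph, so (b) implies (c). If (a) fails, then (c) fails by Lemma 4.2 and Theorem 4.3. □

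**Remark 4.** Theorems 3.6 and 4.3 also give the exact regularity threshold. Let $E$ be nonreflexive and let $\omega$ be a modulus. All monotone admissible trifunctions with modulus $\omega$ in the last variable have maximal monotone operators if and only if $\sup_{t>0}\omega(t)/t<\infty$.

The tails used above are concave. If the game must be affine, the answer changes.

**Theorem 4.5.** *For a Banach space $E$, the following assertions are equivalent.*

(a) *$E$ is quasi-reflexive.*

(b) *For every affine game on a nonempty bounded closed convex subset of $E$, the operator $A$ is maximal monotone.*

(c) *For every such game, the graph of $A$ is nonempty.*

*Proof.* Clearly (b) implies (c). We prove that (a) implies (b) in three steps. Let $F$ be an affine game on a bounded set $K$, and let $\widetilde K$ be the weak\* closure of $K$ in $E^{**}$.

*Step 1: extension to the bidual.* The function $F$ is bounded and uniformly continuous. Thus for every $\delta>0$ there is $L_\delta$ such that each partial function $\ell$ of $F$ satisfies
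$$|\ell(v)-\ell(v')|\le\delta+L_\delta\|v-v'\|.\tag{10}$$
For any affine $\ell$ satisfying (10), the map $v-v'\mapsto\ell(v)-\ell(v')$ is well defined, affine and odd on $K-K$. It majorizes $-\delta-L_\delta\|\cdot\|$. The sandwich theorem and oddness give $g\in E^*$ with $\|g\|\le L_\delta$ and
$$|\ell(v)-\ell(v')-\langle g,v-v'\rangle|\le\delta\quad\text{for all }v,v'\in K.\tag{11}$$
So $\ell$ is a uniform limit on $K$ of continuous affine functions on $E$. It therefore has a weak\* continuous affine extension to $\widetilde K$, which still satisfies (10).

Extend $F$ in this way, first in its second argument and then in its first. The resulting function $\widetilde F$ is affine and satisfies (10) in each argument. It is weak\* continuous in the first argument, and $\widetilde F(w,\cdot)$ is weak\* continuous for $w\in K$. Consequently,
$$S(z,z')=\widetilde F(z,z')+\widetilde F(z',z)$$
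vanishes whenever one argument lies in $K$.

Suppose that $z_1,z_2\in\widetilde K$ and $z_1-z_2\in E$. By Mazur's theorem, there are $v_n,v'_n\in K$ with $v_n-v'_n\to z_1-z_2$. The distance between $(z_1+v'_n)/2$ and $(z_2+v_n)/2$ tends to zero, so (10) gives $S(z_1,\cdot)=S(z_2,\cdot)$.

Let $\pi:E^{**}\to E^{**}/E$ be the quotient map. We have shown that $S$ induces a biaffine function on $\pi(\widetilde K)\times\pi(\widetilde K)$ that vanishes when either argument is zero. It extends to a bilinear form on a finite-dimensional space. Hence, for some $\Lambda>0$,
$$|\widetilde F(z,z)|\le\Lambda\operatorname{dist}(z,E)^2\quad\text{for all }z\in\widetilde K.\tag{12}$$

*Step 2: correction of approximate solutions.* We adapt the iteration of Marques Alves–Svaiter [15]. Put
$$\gamma(w,g)=\sup_{v\in K}\big[\langle g,v-w\rangle-F(w,v)\big].$$
This function is nonnegative and lower semicontinuous on $K\times E^*$, and it vanishes exactly on the graph of $A$. Let $\lambda=5\Lambda$ and $\varepsilon>0$. We claim that if $\gamma(w_0,g_0)\le\varepsilon$, then some $(w_1,g_1)$ satisfies
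$$\gamma(w_1,g_1)\le\varepsilon/2,\qquad\lambda\|w_1-w_0\|^2+\lambda^{-1}\|g_1-g_0\|^2\le3\varepsilon.\tag{13}$$

Translating $K$ and subtracting $\langle g_0,v-w\rangle$ from $F$ do not affect (12). We may therefore assume $(w_0,g_0)=(0,0)$. Let $q=\frac\lambda2\|\cdot\|^2$. By Lemma 2.6, there is $\bar z\in\widetilde K$ such that
$$\beta:=\inf_{w\in K}\max_{z\in\widetilde K}\big[q(w)-q(z)-\widetilde F(w,z)\big]=\inf_{w\in K}\big[q(w)-q(\bar z)-\widetilde F(w,\bar z)\big].$$
Taking $z=w$ on the left gives $\beta\ge0$. Taking $w=0$ on the right then gives $q(\bar z)\le\varepsilon$.

There is a net in $K$ that converges weak\* to $\bar z$ and whose norms have upper limit at most $\|\bar z\|$. Indeed, let $U$ be a convex weak\* neighbourhood of $\bar z$, and let $B=\{x\in E:\|x\|\le\|\bar z\|\}$. By Goldstine's theorem, $0$ lies in the weak closure of $(K\cap U)-B$, and hence in its norm closure. Using this net and (12), we obtain
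$$\beta\le-\widetilde F(\bar z,\bar z)\le\Lambda\|\bar z\|^2\le2\varepsilon/5.$$

Thus some $w_1\in K$ satisfies $F(w_1,v)+q(v)\ge q(w_1)-\varepsilon/2$ for all $v\in K$. Since $q$ is continuous, Fenchel duality gives $g_1\in E^*$ with
$$\gamma(w_1,g_1)+\langle g_1,w_1\rangle+\frac\lambda2\|w_1\|^2+\frac1{2\lambda}\|g_1\|^2\le\frac\varepsilon2.$$
The last three terms on the left have nonnegative sum. The first two have sum at least $-F(w_1,0)=F(0,w_1)\ge-\varepsilon$. These two observations prove (13).

Iterating (13) produces a Cauchy sequence whose limit lies in the graph of $A$. Hence there is a constant $\kappa$ such that every pair with $\gamma(w,g)\le\varepsilon$ lies within distance $\kappa\sqrt\varepsilon$ of a point of that graph.

*Step 3: maximality.* Let $(\bar x,\bar g)$ be monotonically related to $A$. Given $\gamma(w,g)\le\varepsilon$, take the nearby pair $(w',g')$ from Step 2. Then
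$$0\le\langle g'-\bar g,w'-\bar x\rangle\le\langle g-\bar g,w-\bar x\rangle+\varepsilon+F(w,w')-\langle\bar g,w'-w\rangle+\langle g'-g,w'-\bar x\rangle.$$
Since $K$ is bounded and $F$ is uniformly continuous, it follows that
$$\langle g-\bar g,w-\bar x\rangle\ge-r(\varepsilon),\tag{14}$$
where $r(\varepsilon)$ is finite, does not depend on $(w,g)$, and tends to zero with $\varepsilon$.

If $\bar x\notin K$, choose $f\in E^*$ with $\sup_Kf\le f(\bar x)-1$, and $w_n\in K$ with $f(w_n)\ge\sup_Kf-1/n$. Then $\gamma(w_n,nf)\le1+\sup|F|$, while $\langle nf-\bar g,w_n-\bar x\rangle\to-\infty$. This contradicts (14), so $\bar x\in K$.

Finally, let $v\in K$, $0<t<1$ and $w_t=\bar x+t(v-\bar x)$. By (11), for each $\varepsilon>0$ there is $g$ with $\gamma(w_t,g)\le\varepsilon$. By (14),
$$F(w_t,v)+\varepsilon\ge(1-t)\langle g,v-\bar x\rangle\ge(1-t)\big[\langle\bar g,v-\bar x\rangle-r(\varepsilon)/t\big].$$
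Letting $\varepsilon\to0$ and then $t\to0$ gives $\bar g\in A(\bar x)$. This proves (b).

*Proof that (c) implies (a).* Suppose that $E^{**}/E$ is infinite-dimensional. We build infinitely many independent James sequences; compare Davis–Johnson [6]. A biorthogonal system in the quotient gives $z_n\in E^{**}$ and $\xi_n\in E^{***}$ with $\xi_n|_E=0$ and $\xi_n(z_l)=\delta_{nl}$.

Recall Helly's lemma: an element of a bidual $X^{**}$ agrees on finitely many prescribed functionals with an element of $X$ whose norm is larger by at most $1$. At stage $k=1,2,\dots$, use it as follows.

1. Subtract an element of $E$ from $z_k$ so that $z_k$ annihilates all previously chosen functionals. This preserves biorthogonality.
2. For $n\le k$, choose $f_{n,k}\in E^*$ with $\|f_{n,k}\|\le\|\xi_n\|+1$, agreeing with $\xi_n$ on $z_1,\dots,z_k$ and on all previously chosen vectors of $E$.
3. For $n\le k$, choose $x_{n,k}\in E$ with $\|x_{n,k}\|\le\|z_n\|+1$, agreeing with $z_n$ on all functionals chosen so far.

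Then $f_{n,j}(x_{l,i})$ equals $1$ if $n=l$ and $j\le i$, and equals $0$ otherwise.

Put $\varepsilon_n=4^{-n}/(\|z_n\|+1)$. Let $K$ be the closure of the set of sums $\sum_n\varepsilon_nu_n$ with $u_n\in\operatorname{co}\{x_{n,i}:i\ge n\}$. This set is bounded, closed and convex. For each $n$, define $m^n_j=1$ for $j<n$ and $m^n_j=f_{n,j}/\varepsilon_n$ for $j\ge n$. These functions form an affine tail on the set of sums, and hence on $K$, since $\sup_j\|f_{n,j}\|<\infty$.

Let $G_n$ be the corresponding function (7), which is Lipschitz by (G3). Then $F=\sum_n2^{-n}G_n$ is an affine game.

Suppose that $g\in A(w)$. Choose sums $w^k=\sum_l\varepsilon_lu^k_l$ converging to $w$. Fix $n$, and for $k\ge n$ put
$$v^k=w^k+\varepsilon_n(x_{n,k}-u^k_n)\in K.$$
For $l\ne n$, we have $G_l(w,v^k)=G_l(w,w^k)\to0$. By (G4), $G_n(w,v^k)\to-1$. Thus $F(w,v^k)\to-2^{-n}$, while $\limsup_k\|v^k-w\|\le2\cdot4^{-n}$. It follows that $2^{-n}\le2\|g\|4^{-n}$ for every $n$, which is impossible. Hence (c) fails. □

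## 5. Application to mixed variational inequalities and saddle functions.

We first consider the mixed variational-like inequality of [5]: find $w\in K$ such that
$$\langle N(w,y),\eta(v,w)\rangle+b(w,v)-b(w,w)\ge0\quad\text{for all }y,v\in K,\tag{15}$$
where $N:K\times K\to E^*$, and $\eta:K\times K\to E$ is antisymmetric.

**Corollary 1.** (a) *Suppose that $\phi(y,w,v)=\langle N(w,y),\eta(v,w)\rangle$ is admissible and $b$ is convex in its second argument. Then it suffices to solve (15) for one value of $y$. If each $\eta(\cdot,w)$ is also affine, then $\phi$ itself does not depend on $y$.*

(b) *If $E$ is nonreflexive, there are a bounded $K$, a constant $N$ and a uniformly continuous antisymmetric $\eta$ such that $\phi$ is admissible and monotone, but (15) has no solution for any $b$ that is locally Lipschitz in its second argument.*

*Proof.* Part (a) follows from Theorem 3.2. In the affine case, (3) gives $\phi(y,w,v)=D(w;v-w)$.

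For (b), take $K$ and the game $F$ from Lemma 4.2 and Theorem 4.3. Choose $e\in E$ and $e^*\in E^*$ with $\langle e^*,e\rangle=1$, and set $N\equiv e^*$ and $\eta(v,w)=F(w,v)e$. A solution $w$ would satisfy $F(w,v)\ge-L\|v-w\|$ for some $L$ and all $v\in K$ near $w$. This contradicts (9) at $(w,w)$. □

Part (b) covers every $b:E\times E\to\mathbb R$ that is convex and lower semicontinuous in its second argument.

The next two corollaries decide the question for individual constraint sets that occur in applications.

**Corollary 2.** *Let $\mu$ be a finite measure, and let $K\subset L^1(\mu)$ be a nonempty closed convex set of nonnegative functions. The following assertions are equivalent.*

(a) *Every bounded subset of $K$ is uniformly integrable.*

(b) *$K$ has (Q).*

(c) *Every monotone admissible trifunction on $K$ has a maximal monotone operator.*

*Proof.* The Dunford–Pettis theorem and Remark 2 show that (a) implies (b). Theorem 3.5 shows that (b) implies (c).

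If (a) fails, there are $\delta>0$, a bounded sequence $(u_i)$ in $K$, and sets $B_i$ with $\mu(B_i)\le2^{-i}$ and $\int_{B_i}u_i\,d\mu\ge\delta$. The functionals
$$f_j(u)=\delta^{-1}\int_{\bigcup_{i\ge j}B_i}u\,d\mu$$
form an escape system with $(u_i)$. By Theorem 4.3, (c) fails. □

**Corollary 3.** *Let $\Omega$ be the open unit ball of $\mathbb R^d$, let $1\le p\le\infty$, and let $K=\{u\in W^{1,p}(\Omega):u\ge0\}$. Every monotone admissible trifunction on $K$ has a maximal monotone operator if and only if $p>1$ or $d=1$.*

*Proof.* For $1<p<\infty$, the space is reflexive. For $p=\infty$ or $d=1$, the constant function $1$ is interior to $K$. Theorem 3.5 applies in both cases.

Let $p=1$ and $d\ge2$. By Hardy's inequality $\int_\Omega|u|/|x|\,dx\le C_d\|u\|_{W^{1,1}}$, the functionals
$$f_j(u)=\int_{|x|<1/j}\frac{u(x)}{|x|}\,dx$$
are uniformly bounded and tend pointwise to zero. Choose $0\le\theta\in C_c^\infty(\Omega)$ with $f_1(\theta)=1$. The functions $u_i(x)=i^{d-1}\theta(ix)$ are bounded in $W^{1,1}(\Omega)$ and satisfy $f_j(u_i)=1$ for $j\le i$. Hence $K$ has an escape system, and Theorem 4.3 applies. □

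Finally, let $F$ be a continuous concave–convex function on a product $K_1\times K_2\subset E_1\times E_2$ of nonempty closed convex sets. Its saddle operator is
$$T_F(w,v)=\partial\big(-F(\cdot,v)\big)(w)\times\partial\big(F(w,\cdot)\big)(v),\qquad(w,v)\in K_1\times K_2.$$
Here the two convex functions are extended by $+\infty$, and $T_F$ is empty outside $K_1\times K_2$. Rockafellar [16] proved that $T_F$ is maximal monotone if at least one of the Banach spaces $E_1,E_2$ is reflexive. His hypothesis cannot be weakened.

**Corollary 4.** *If $E_1$ and $E_2$ are both nonreflexive, there are nonempty bounded closed convex sets $K_i\subset E_i$ and a uniformly continuous concave–convex function $F$ on $K_1\times K_2$ such that $T_F$ has empty graph.*

*Proof.* Apply Lemma 4.2 in each space and take $F$ from Theorem 4.3. If $(g_1,g_2)\in T_F(w,v)$, then
$$F(w',v)-F(w,v')\le\|g_1\|\|w'-w\|+\|g_2\|\|v'-v\|$$
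for all $(w',v')\in K_1\times K_2$. This contradicts (9). □

## 6. Concluding Remarks.

For admissible trifunctions, the parameter in (1) can be frozen, and diagonal convexity supplies a sublinear directional derivative. Whether a monotone problem is a maximal monotone inclusion then depends on the geometry of the constraint set and the regularity of the data. The results compare with earlier work as follows.

- Theorem 3.5 replaces reflexivity in [1, 11] and interiority in [4] by the single weaker property (Q). It also replaces convexity by $0$-diagonal convexity and weak lower semicontinuity.
- Theorem 4.4 and Corollary 4 are converses to the maximality theorems for equilibrium bifunctions and saddle functions. Maximality can fail through an empty graph, under any prescribed non-Lipschitz modulus of continuity.
- Theorem 4.5 shows that, for uniformly continuous affine games on bounded sets, the exact condition is quasi-reflexivity.

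Property (Q) is necessary and sufficient for the sets in Corollaries 2 and 3. We have not characterized the individual sets, in an arbitrary Banach space, on which every monotone admissible trifunction has a maximal monotone operator.
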